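# A Representation Suffices for Low-Rank POMDPs, but Not as a State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a representation is worth in a partially observable Markov decision process (POMDP) with rank-$d$ latent transitions. Suppose the agent has the map from histories to $d$-dimensional belief features and knows nothing else about the dynamics. We give an algorithm with regret $\tilde O\big(H^{7/2}\sqrt{d\min\{d,\log A\}K}\big)$ over $K$ episodes with horizon $H$ and $A$ actions. It needs no observability, decodability, coverage or model class, and its dependence on $d$, $A$ and $K$ is optimal up to logarithms. The algorithm evaluates the representation on *spliced* histories, assembled from different episodes. In contrast, an agent that receives the exact belief only along its own trajectories can need $A^{\Omega(H)}$ episodes, and quasi-polynomially many even under $\gamma$-observability.

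## 1 Introduction

In a Markov decision process (MDP) the agent sees the state. In a POMDP it sees only observations emitted by the state, so it must both summarize its history and learn to act on the summary. Doing both takes exponentially many episodes in general (Krishnamurthy et al., 2016).

Representation learning tries to separate the two tasks. For POMDPs with low-rank transitions, Guo et al. (2023) learn a $d$-dimensional representation of the last $L$ steps and use it to explore and plan. Their guarantee requires decodability or $\gamma$-observability, requires a model class containing the emissions, and carries a factor $A^{2L}$. All three remain in their bound when the representation is known in advance.

In MDPs, the reason to learn a representation is a theorem: once the features are known, the problem is a linear MDP, and $\mathrm{poly}(d,H)$ episodes suffice (Jin et al., 2020). We know of no counterpart for POMDPs, and there are two obstacles. (1) Optimal values are convex functions of the belief, so they are not linear in the features. (2) Estimated values depend on every stored observation, so the usual covering argument fails. This leads to our question:

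<center><i>Does a correct representation make a low-rank POMDP easy to learn, and how must it be used?</i></center>

The answer depends on how the agent can access the representation.

- **As a function, it suffices.** If the agent can evaluate the representation on histories of its choice, every low-rank POMDP has the regret of a linear contextual bandit, up to logarithms and a polynomial in $H$ (Theorems 1 and 2). For an $L$-memory representation, the algorithm needs no oracle and its running time is independent of the observation space (Corollary 1).
- **As a state, it does not.** The classical approach computes the belief and treats it as the state of an MDP (Åström, 1965). Every learner that uses the belief only in this way can need exponentially many episodes, even with exact beliefs and known transitions and rewards (Theorem 3).

| Work | Given to the learner | Further condition | Episodes for accuracy $\epsilon$ |
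|---|---|---|---|
| Jin et al. (2020); He et al. (2023) | Representation | Full observation | $\mathrm{poly}(d,H)/\epsilon^2$ |
| Guo et al. (2023) | Model class $\mathcal F$ | Decodable or observable | $A^{2L}\,\mathrm{poly}(d,H,\log\lvert\mathcal F\rvert)/\epsilon^2$ |
| Chen et al. (2023); Liu et al. (2023); Huang et al. (2024) | Model class | Well-conditioned | Polynomial, including in the conditioning |
| **Theorem 1** | Representation, as a function | None | $\tilde O(H^7d\min\{d,\log A\}/\epsilon^2)$ |
| **Theorem 3** | Belief, as a state | None | At least $A^{\Omega(H)}$ |

*Table 1. The works in the second and third rows learn a model from a class. We are given a representation, but no class of emissions and no structure beyond low rank.*

## 2 Related Work

**Learning in POMDPs.** Polynomial guarantees are known for decodable and revealing models (Efroni et al., 2022; Chen et al., 2023; Liu et al., 2023; Huang et al., 2024), and when latent states are disclosed in hindsight (Lee et al., 2023). They depend on the number of observations or on the size of a model or value class. Golowich et al. (2022) and Uehara et al. (2022) show that observability implies short memory. Zhu and Lu (2026) analyze offline learning through coverings of the belief space.

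The closest precedent for Theorem 3 is Zhang and Jiang (2025). They show that off-policy evaluation is hard when the *target policy* can be queried only on logged histories. Our lower bound concerns online learning, with exact beliefs and data chosen by the agent.

**Representation learning in RL.** Agarwal et al. (2020) learn representations in low-rank MDPs, and Du et al. (2020) ask when a good representation suffices in an MDP. Linear MDPs admit regret $\tilde O(d\sqrt K)\,\mathrm{poly}(H)$ (He et al., 2023), which is tight with exponentially many actions. With few actions, the rate $\sqrt{dK}$ is classical for contextual bandits (Chu et al., 2011). We are not aware of an earlier bound of this order even for linear MDPs.

**Earlier ideas used here.** The planner LSVI-LLR of Guo et al. (2023) already appends stored observations to a memory window, with weights from a fitted emission model. We keep the appending and use regression weights instead. Our exploration step is a sequential form of the multiplicative algorithm for optimal design (Titterington, 1976), and its telescoping argument follows Cohen et al. (2019). As a policy update, it is the rule of Dayan and Hinton (1997). We also use action elimination (Even-Dar et al., 2006), a leverage-score symmetry argument (Cohen et al., 2015), and the limited independence of random polynomials (Shamir, 1979).

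## 3 Preliminaries

**Notations.** Write $[y]_+=\max\{y,0\}$ and $\mathrm{clip}(y)=\min\{1,[y]_+\}$. A bar denotes a geometric mean over rounds: $\bar g=(\prod_{t=1}^Tg_t)^{1/T}$. All spaces are standard Borel, all given maps are measurable, and ties are broken in a fixed order.

**POMDP setting.** A POMDP has states $\mathcal S$, observations $\mathcal O$, and an action set $\mathcal A$ of size $A\ge2$. At step $h\le H$, the state $s_h$ emits $o_h\sim\mathbb O_h(\cdot\mid s_h)$ and the agent receives $r_h(o_h)\ge0$. If $h<H$, it then chooses $a_h$. The rewards are known and satisfy $\sum_h\sup_o r_h(o)\le1$. Rewards in $[0,1]$ at every step multiply our regret bound by $H$.

We distinguish histories that end in an observation from those that end in an action:
$$x_0=\varnothing,\qquad \tau_h=x_{h-1}\circ o_h,\qquad x_h=(\tau_h,a_h),$$
where $\circ$ means concatenation. Let $\mathbb P(\cdot\mid x_h)$ be the law of $o_{h+1}$, and put $\mathbb PV(x)=\int V(x\circ o)\,\mathbb P(do\mid x)$. A policy maps each $\tau_h$ to a distribution over actions. If $V^\pi$ is its expected total reward, the regret of the policies played in $K$ episodes is $\mathrm{Reg}(K)=\sum_{k\le K}(\sup_\pi V^\pi-V^{\pi_k})$.

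**Low-rank transition kernel.** The POMDP has rank $d$ if $s_{h+1}$ has density $\omega_h(\cdot)^\top\psi_h(s_h,a_h)$, for a bounded $\psi_h$ and an integrable $\omega_h$ with values in $\mathbb R^d$.

**Definition 1 (Linear representation).** A map $\phi$ from histories $x_h$ to $\mathbb R^d$ is a *linear representation* if there are $\mathbb R^d$-valued finite measures $\mu_h$ on $\mathcal O$ such that
$$\mathbb P(\cdot\mid x_h)=\phi(x_h)^\top\mu_h(\cdot)\tag{1}$$
almost surely under the uniform policy, and hence under every policy. We call a history *valid* if (1) holds there.

On other histories $\phi$ may be arbitrary. It cannot vanish on a valid history, so we assume without loss of generality that it never vanishes.

Every rank-$d$ POMDP has a linear representation, given by its *belief features*:
$$\phi(\tau_h,a)=\mathbb E[\psi_h(s_h,a)\mid\tau_h],\qquad \mu_h=\int\omega_h(s)\,\mathbb O_{h+1}(\cdot\mid s)\,ds,$$
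with $\phi(\varnothing)$ any fixed nonzero vector.

**Assumption 1.** The learner can evaluate a linear representation $\phi$ on any history. The measures $\mu_h$ are unknown and otherwise unrestricted.

**$L$-memory representations.** Let $z_h=(o_{h-L+1:h},a_{h-L+1:h-1})$. A representation has *memory $L$* if $\phi(x_h)$ depends only on $(z_h,a_h)$. The low-rank $L$-step decodability of Guo et al. (2023) provides such a representation. A POMDP is *$\gamma$-observable* if $\|\mathbb O_hb-\mathbb O_hb'\|_1\ge\gamma\|b-b'\|_1$ for all $h$ and all state distributions $b,b'$.

## 4 Warmup: Regression on Spliced Histories

Let $\mathcal D=\{(x^i,o^i)\}$ consist of step-$h$ histories and the observations that followed them. Ordinary least-squares value iteration regresses $V(x^i\circ o^i)$ on $\phi(x^i)$. That regression is misspecified, because $V(x\circ o)$ depends on $x$.

Instead, fix the history $x$ at which we want the backup, and use the labels $V(x\circ o^i)$. Every label is now the same function of $o^i$, so by (1) its mean is linear in $\phi(x^i)$. Define
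$$\sigma_{\mathcal D}(x)=\min\Big\{\|w\|_2:\sum_iw_i\phi(x^i)=\phi(x)\Big\},\qquad \widehat{\mathbb P}_{\mathcal D}V(x)=\sum_iw_i(x)\,V(x\circ o^i),$$
where $w(x)$ is the minimizer. If the constraint is infeasible, set $\sigma_{\mathcal D}(x)=\infty$ and $w(x)=0$. When $\Sigma=\sum_i\phi(x^i)\phi(x^i)^\top$ is invertible, $\sigma_{\mathcal D}(x)$ is the usual elliptical bonus $\|\phi(x)\|_{\Sigma^{-1}}$.

The history $x\circ o^i$ is *spliced*. It need not have occurred, and it may even be impossible.

## 5 Low-rank POMDPs with a Known Representation

### 5.1 Algorithm Description

Our algorithm is **S**pliced **P**hased **L**east-squares **I**teration with **C**onfidence **E**limination (SPLICE). In phase $m$ it keeps a set $\mathcal A_m(\tau)$ of surviving actions at each history. It explores with these actions, computes confidence bounds, and then eliminates actions.

Within phase $m$, for a function $J$ on histories that end in an action, write
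$$J(\tau_h)=\max_{a\in\mathcal A_m(\tau_h)}J(\tau_h,a)\ \text{ for } h<H,\qquad J(\tau_H)=0.\tag{2}$$

**Algorithm 1 (SPLICE).** Set $T=\lceil H\log A+\log K\rceil$ and $\mathcal A_1(\tau)=\mathcal A$. Run the following for $m=1,2,\dots$ with $N=2^m$, stopping after $K$ episodes.

1. Let $\pi^1(\cdot\mid\tau)$ be uniform on $\mathcal A_m(\tau)$.
2. For rounds $t=1,\dots,T$:
   - **Collect data.** For each $0\le h<H$, run $\pi^t$ to form two datasets $\mathcal D_{t,h}$ and $\mathcal D'_{t,h}$ of $N$ pairs $(x_h,o_{h+1})$. Each pair comes from a separate episode, whose remainder is discarded.
   - **Evaluate uncertainty.** Starting from $U^t(\tau_H)=0$, define backward in $h$
   $$G^t(x_h)=\min\Big\{1,\ [\widehat{\mathbb P}_{\mathcal D_{t,h}}U^t(x_h)]_++\sqrt H\,\sigma_{\mathcal D_{t,h}}(x_h)+\sigma_{\mathcal D'_{t,h}}(x_h)\Big\},$$
   $$U^t(\tau_h)=\sum_a\pi^t(a\mid\tau_h)\,G^t(\tau_h,a).$$
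   - **Update the policy.** Set $\pi^{t+1}(a\mid\tau)=\pi^t(a\mid\tau)\,G^t(\tau,a)/U^t(\tau)$.
3. Let $\mathcal D'_h=\bigcup_t\mathcal D'_{t,h}$, keeping repetitions, and let $b(x_h)=\sqrt T\,\sigma_{\mathcal D'_h}(x_h)$. Define backward in $h$
$$V^\pm(\tau_h)=\min\{1,r_h(o_h)+Q^\pm(\tau_h)\},\qquad Q^\pm(x_h)=\mathrm{clip}\big(\widehat{\mathbb P}_{\mathcal D'_h}V^\pm(x_h)\pm b(x_h)\big).$$
4. At each $\tau$, let $a^\circ$ maximize $Q^-(\tau,\cdot)$ over $\mathcal A_m(\tau)$, and set
$$\mathcal A_{m+1}(\tau)=\{a^\circ\}\cup\{a\in\mathcal A_m(\tau):Q^+(\tau,a)\ge Q^-(\tau,a^\circ)\}.$$

Since $\phi$ never vanishes, $G^t>0$ and the update is well defined. The next observations in $\mathcal D'_{t,h}$ are not read before Step 3. All functions are evaluated on demand.

### 5.2 Analysis

**Theorem 1 (Regret of SPLICE).** *Under Assumption 1, there is an absolute constant $C$ such that*
$$\mathbb E\,\mathrm{Reg}(K)\le C\,H^3\sqrt{dK\,(H\log A+\log K)}.$$
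*If $\phi$ gives the belief features of a rank-$d$ POMDP, a different choice of $\mathcal A_1$ and $T$ replaces $\log A$ by $\min\{\log A,\ d\log(1+2HK)\}$.*

The bound involves no memory length, observability constant, feature norm, or cardinality of $\mathcal S$ or $\mathcal O$. Its first part does not use a latent state at all. Returning the policy of a uniformly random episode gives the sample complexity in Table 1, in expectation.

**Theorem 2 (Optimality).** *Let $d,A\ge2$ and $K\ge d^2$. There is a family of rank-$d$ POMDPs with $H=2$ and the same known belief features on which every learner has worst-case expected regret $\Omega\big(\sqrt{d\min\{d,\log A\}K}\big)$.*

Theorem 2 is a standard linear bandit bound, which we prove for completeness.

### 5.3 Decodability and $\gamma$-Observability

Given the representation, these assumptions are needed only for computation. Call $\phi$ *$\zeta$-accurate* if it is a linear representation of some other observation kernel $\tilde{\mathbb P}$ satisfying
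$$\mathbb E_\pi\|\mathbb P(\cdot\mid x_h)-\tilde{\mathbb P}(\cdot\mid x_h)\|_1\le\zeta\quad\text{for all }\pi,h,$$
where the expectation is in the true environment.

**Corollary 1.** *If $\phi$ is $\zeta$-accurate, the first bound of Theorem 1 holds with an added term $2K^2H\zeta$. If $\phi$ has memory $L$, SPLICE uses $((K+1)A)^L\,\mathrm{poly}(K,d,H,A)$ arithmetic operations and evaluations of $\phi$.*

A learned representation of inverse-polynomial accuracy is therefore enough to find an $\epsilon$-optimal policy. For $L$-step decodable POMDPs, the running time is polynomial for each fixed $L$.

Every $\gamma$-observable rank-$d$ POMDP has a $\zeta$-accurate $d$-dimensional representation of memory $O(\gamma^{-4}\log(d/\zeta))$ (Uehara et al., 2022; Guo et al., 2023, Proposition 1). Given that representation with $\zeta=1/(K^2H)$, SPLICE runs in quasi-polynomial time for fixed $\gamma$, and its regret does not depend on $\gamma$.

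## 6 Low-rank POMDPs with the Belief as a State

A *belief-state learner* receives, at each step, the observation $o_h$ and the exact posterior law of $s_h$ given $\tau_h$. It has no other access to the representation. We also give it the transitions, the rewards and, after each episode, the latent states of that episode. Its computation is unrestricted, so this class includes every online MDP algorithm run on top of a perfect filter.

**Theorem 3 (A perfect belief is not enough).** *In each case below there is a family of finite POMDPs, differing only in their emissions, such that every belief-state learner has $\mathbb E\,\mathrm{Reg}(K)\ge3K/4$ on some member.*

1. *For every prime power $A$ and infinitely many $H$: the POMDPs have $O(A^3H^3)$ states, and the bound holds for all $K\le A^{(H-1)/2}/10$.*
2. *For every $\gamma\in(0,1/2]$ and prime power $A\ge32\gamma^{-1}\log_2A$: the POMDPs are $\gamma$-observable, have $2A^3$ states and horizon at most $A^5$, and the bound holds for all $K\le A^{\gamma^{-1}\log_2A-6}$.*

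The rank is at most the number of states, so Theorem 1 learns both families in polynomially many episodes. The first family is trivially $L$-step decodable with $L=H$, in the sense that its belief features have memory $L$. Thus a factor $A^{\Omega(L)}$ is unavoidable for belief-state learners, and splicing removes it.

## 7 Highlight of the Analysis

**Concentration without covering.** Different steps use different episodes, so a value estimate is independent of the observations to which it is applied. This gives concentration at each fixed history. Any policy, even one chosen from the data, has likelihood ratio at most $A^H$ against the uniform policy. Uniformity over policies therefore costs only $H\log A$ in the confidence level.

**From on-policy to uniform coverage.** Fresh data from $\pi^t$ always cover $\pi^t$ itself, so $G^t(\varnothing)$ is small. The updates telescope, so no surviving action has a geometric mean $\bar G$ much above $\bar U$. Hölder's inequality carries this comparison through the transitions. Hence the pooled data cover every surviving policy. Pooling $T$ rounds also shrinks the widths by $\sqrt T$, which pays for the confidence level.

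**The lower bound.** The agent steers its belief onto a polynomial curve and then observes a random table. The belief records only the entries on that curve. They are useful on one secret curve and exactly uniform on every other curve. An agent that can splice can examine one observation along all the curves.

## 8 Conclusion

In a low-rank POMDP, a correct representation removes every exponential statistical barrier, provided it can be evaluated away from the agent's own trajectories. We have not shown how to learn the representation, which requires further assumptions in general. Without short memory our algorithm takes exponential time, as expected from the hardness of planning (Papadimitriou and Tsitsiklis, 1987). The optimal power of $H$ remains open.

## A Technical Lemmas

**Lemma 1 (Concentration).** *Fix valid step-$h$ histories $x,x^1,\dots,x^n$ and a function $V$ with values in $[0,1]$. Draw $o^i\sim\mathbb P(\cdot\mid x^i)$ independently. Let*
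$$Z=|\widehat{\mathbb P}_{\mathcal D}V(x)-\mathbb PV(x)|/\sigma_{\mathcal D}(x),$$
*with $Z=0$ if $\sigma_{\mathcal D}(x)=\infty$. Then $\mathbb Ee^{Z^2}\le\sqrt2$, and in particular $\mathbb EZ\le1$.*

*Proof.* Assume $\sigma_{\mathcal D}(x)<\infty$ and put $f=V(x\circ\cdot)$. By (1),
$$\mathbb E\sum_iw_if(o^i)=\sum_iw_i\phi(x^i)^\top\!\int f\,d\mu_h=\phi(x)^\top\!\int f\,d\mu_h=\mathbb PV(x).$$
By Hoeffding's lemma, the signed normalized error $Y$ satisfies $\mathbb Ee^{\lambda Y}\le e^{\lambda^2/8}$. For an independent standard Gaussian $\xi$, we get $\mathbb Ee^{Y^2}=\mathbb Ee^{\sqrt2\xi Y}\le\mathbb Ee^{\xi^2/4}=\sqrt2$. ∎

**Lemma 2 (On-policy width).** *If $x^0,\dots,x^N$ are i.i.d. and $\mathcal D$ has histories $x^1,\dots,x^N$, then $\mathbb E\min\{1,\sigma_{\mathcal D}(x^0)\}\le\sqrt{2d/N}$.*

*Proof.* Let $\Gamma$ be the orthogonal projection onto the column space of the matrix with rows $\phi(x^0)^\top,\dots,\phi(x^N)^\top$. By symmetry, $\mathbb E\Gamma_{00}\le d/(N+1)$.

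The vector $z=(I-\Gamma)e_0$ satisfies $\sum_iz_i\phi(x^i)=0$ and $\|z\|_2^2=z_0=1-\Gamma_{00}$. If $z_0>0$, the weights $w_i=-z_i/z_0$ for $i\ge1$ are feasible and have squared norm $\Gamma_{00}/(1-\Gamma_{00})$. In all cases, therefore, $\min\{1,\sigma_{\mathcal D}(x^0)^2\}\le2\Gamma_{00}$. Jensen's inequality finishes the proof. ∎

**Lemma 3 (Pooling).** *If $\mathcal D=\bigcup_t\mathcal D_t$, then $\sigma_{\mathcal D}(x)\le\big(\sum_t\sigma_{\mathcal D_t}(x)^{-2}\big)^{-1/2}$.*

*Proof.* The claim is trivial if all widths are infinite. Otherwise, scale the optimal weights of each $\mathcal D_t$ by coefficients proportional to $\sigma_{\mathcal D_t}(x)^{-2}$ that sum to one. Their concatenation is feasible and has the stated norm. ∎

**Lemma 4 (Clipped geometric means).** *For $t\le T$, let $u_t\in(0,\infty]$, $v_t\ge0$ and $\min\{1,u_t+v_t\}\le g_t\le1$. Let $0\le b\le(\frac1T\sum_tu_t^{-2})^{-1/2}$. If $\bar g<e^{-3/2}$, then $\bar g\ge b+\bar v$.*

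*Proof.* Let $I=\{t:g_t<1\}$ and $p=|I|/T>0$. We have $v_t/g_t\le1-u_t/g_t$ on $I$. In our applications $v_t\le1$, which we take as part of the hypothesis, so $v_t/g_t\le1$ off $I$. Applying the AM–GM inequality twice,
$$1-\frac{\bar v}{\bar g}\ge\frac1T\sum_{t\in I}\frac{u_t}{g_t}\ge p\,\frac{(\prod_{t\in I}u_t)^{1/|I|}}{\bar g^{1/p}}.$$
A third application gives $(\prod_Iu_t)^{1/|I|}\ge(\frac1{|I|}\sum_Iu_t^{-2})^{-1/2}\ge\sqrt p\,b$. Hence
$$\bar g-\bar v\ge p^{3/2}\,\bar g^{\,1-1/p}\,b\ge\big(p\,e^{1/p-1}\big)^{3/2}b\ge b,$$
where the last step uses $e^{y-1}\ge y$. ∎

## B Proof of Theorem 1

Fix a completed phase $m$ and condition on all earlier phases. Let $\Pi_m$ be the set of policies supported on $\mathcal A_m$. We use convention (2) throughout.

### B.1 Bad histories

For a step-$h$ history $x$, write $\sigma_t=\sigma_{\mathcal D_{t,h}}(x)$ and $\sigma'_t=\sigma_{\mathcal D'_{t,h}}(x)$. Let
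$$Z_t=|\widehat{\mathbb P}_{\mathcal D_{t,h}}U^t(x)-\mathbb PU^t(x)|/\sigma_t.$$
Call $x$ *bad* if any of the following holds:

- $x$ is not valid;
- $\sum_tZ_t^2>2T$;
- $|\widehat{\mathbb P}_{\mathcal D'_h}V^\pm(x)-\mathbb PV^\pm(x)|>b(x)$ for either sign.

Fix a valid $x$. At step $h+1$, the function $U^t$ depends only on earlier rounds and on round-$t$ datasets for steps after $h$. So Lemma 1 applies to $Z_t$, conditionally on those data and on the histories in $\mathcal D_{t,h}$. Iterating over rounds gives $\mathbb E\exp(\sum_tZ_t^2)\le2^{T/2}$. The second condition therefore has probability at most $e^{-T}$.

The next observations in $\mathcal D'_h$ affect neither data collection in this phase nor $V^\pm$ at step $h+1$. Given all other recorded data of the phase, they are independent with laws $\mathbb P(\cdot\mid x^i)$. By Lemma 1, the third condition has probability at most $2\sqrt2e^{-T}$. Thus $x$ is bad with probability at most $4e^{-T}$.

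Define, backward in $h$,
$$F(x)=\begin{cases}1&x\text{ bad},\\ \mathbb PF(x)&\text{otherwise},\end{cases}\qquad\quad W(x)=\min\{1,\ 2b(x)+\mathbb PW(x)\}.$$
Here $F$ is the largest probability of meeting a bad history, and $W$ is the largest remaining uncertainty.

Bounding each maximum in $F$ by a sum gives $F(\varnothing)\le\sum_{h<H}A^h\Pr_{\pi^1}(x_h\text{ is bad})$. The policy $\pi^1$ does not depend on this phase's data, so Fubini's theorem yields
$$\mathbb EF(\varnothing)\le4A^He^{-T}\le4/K.\tag{3}$$

### B.2 Coverage

**Lemma 5.** $\mathbb EW(\varnothing)\le141\,H^{3/2}\sqrt{d/N}+4/K$.

*Proof.* **Step 1: each policy covers itself.** The definitions give
$$G^t(x)-\mathbb PU^t(x)\le(Z_t+\sqrt H)\min\{1,\sigma_t\}+\min\{1,\sigma'_t\}.$$
Sum this along an independent trajectory of $\pi^t$. In expectation, the left side telescopes to $G^t(\varnothing)$. Given earlier rounds, the step-$h$ history of this trajectory and those in $\mathcal D_{t,h}$ and $\mathcal D'_{t,h}$ are i.i.d. Lemmas 1 and 2 then give $\mathbb EG^t(\varnothing)\le H(\sqrt H+2)\sqrt{2d/N}$. By AM–GM,
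$$\mathbb E\bar G(\varnothing)\le3\sqrt2\,H^{3/2}\sqrt{d/N}.\tag{4}$$

**Step 2: the updates telescope.** For $a\in\mathcal A_m(\tau)$,
$$\prod_{t=1}^T\frac{G^t(\tau,a)}{U^t(\tau)}=\frac{\pi^{T+1}(a\mid\tau)}{\pi^1(a\mid\tau)}\le A.$$
Since $T\ge H\log A$, we get $\bar U(\tau)\ge e^{-1/H}\bar G(\tau)$, where $\bar G(\tau)$ is the maximum of $\bar G(\tau,a)$ over $\mathcal A_m(\tau)$. Hölder's inequality gives
$$\Big(\prod_t\mathbb PU^t(x)\Big)^{1/T}\ge\mathbb P\bar U(x)\ge e^{-1/H}\,\mathbb P\bar G(x).\tag{5}$$

**Step 3: a one-step inequality.** Suppose $x$ is not bad. Put
$$\lambda_t=\max\{1,Z_t/\sqrt H\},\qquad v_t=\mathbb PU^t(x)/\lambda_t\in[0,1].$$
Then $v_t\le[\widehat{\mathbb P}_{\mathcal D_{t,h}}U^t(x)]_++\sqrt H\sigma_t$, so $G^t(x)\ge\min\{1,\sigma'_t+v_t\}$.

Since $\log\lambda_t\le Z_t^2/(2H)$ and $\sum_tZ_t^2\le2T$, we have $\bar\lambda\le e^{1/H}$. By (5), $\bar v\ge e^{-2/H}\mathbb P\bar G(x)$. Lemma 3 shows that $b(x)$ meets the hypothesis of Lemma 4 with $u_t=\sigma'_t$. Therefore
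$$\bar G(x)<e^{-3/2}\quad\Longrightarrow\quad\bar G(x)\ge b(x)+e^{-2/H}\,\mathbb P\bar G(x).\tag{6}$$

**Step 4: backward induction.** Let $C_h=e^{3/2+2(H-h)/H}$. We claim that $W(x_h)\le C_h\bar G(x_h)+F(x_h)$.

If $x_h$ is bad or $\bar G(x_h)\ge e^{-3/2}$, the right side is at least one. Otherwise, the induction hypothesis, (6) and $C_h\ge2$ give
$$W(x_h)\le2b(x_h)+C_{h+1}\mathbb P\bar G(x_h)+\mathbb PF(x_h)\le C_h\bar G(x_h)+F(x_h).$$
The base case $h=H-1$ is included, because all three functions vanish at $\tau_H$. Taking $h=0$ and using (3) and (4) proves the lemma. ∎

### B.3 Elimination

Let $V_m^*=\sup_{\pi\in\Pi_m}V^\pi$.

**Lemma 6.** *We have $V^*_{m+1}\ge V_m^*-2HF(\varnothing)$. Moreover, every $\pi\in\Pi_{m+1}$ satisfies $V^\pi\ge V_m^*-2H\,(W(\varnothing)+F(\varnothing))$.*

*Proof.* Let $Q$ and $V$ be the optimal value functions within $\Pi_m$, so that $V(\tau_h)=r_h(o_h)+Q(\tau_h)\le1$ and $Q=\mathbb PV$. We first show that
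$$-F\le Q^+-Q\le W+F,\qquad -F\le Q-Q^-\le W+F.\tag{7}$$
At a bad history this holds because all values lie in $[0,1]$. At any other history,
$$\mathbb PV^+\le Q^+\le\mathbb PV^++2b,\qquad \mathbb PV^--2b\le Q^-\le\mathbb PV^-.$$
Maximizing over actions and clipping are monotone and nonexpansive, and each difference in (7) is at most one. So (7) follows by backward induction.

Fix $\tau$, and let $a^*$ maximize $Q(\tau,\cdot)$ over $\mathcal A_m(\tau)$. Either $a^*$ survives, or $Q^-(\tau,a^\circ)>Q^+(\tau,a^*)$. In both cases (7) provides a surviving action $a$ with
$$Q(\tau,a)\ge Q(\tau)-2F(\tau).\tag{8}$$
Next, every surviving $a$ has $\max\{Q^+(\tau,a),Q^-(\tau,a)\}\ge Q^-(\tau,a^*)$. By (7),
$$Q(\tau,a)\ge Q(\tau)-2W(\tau)-2F(\tau).\tag{9}$$

For $\pi\in\Pi_m$, the performance difference identity reads
$$V_m^*-V^\pi=\sum_{h=1}^{H-1}\mathbb E_\pi[Q(\tau_h)-Q(\tau_h,a_h)].$$
Since $W\ge\mathbb PW$ and $F\ge\mathbb PF$, we have $\mathbb E_\pi W(\tau_h)\le W(\varnothing)$ and $\mathbb E_\pi F(\tau_h)\le F(\varnothing)$. The two claims now follow from (8) and (9). ∎

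### B.4 Summing over phases

Since $V_1^*$ is the optimal value, Lemmas 5 and 6 and (3) bound the expected regret of each episode in phase $m+1$ by
$$282\,H^{5/2}\sqrt{d/2^m}+8H(m+1)/K.$$
Phase $m$ has at most $2TH2^m$ episodes. The first phase costs at most $\min\{K,4TH\}\le2\sqrt{THK}$.

If the last phase is $M\ge2$, then phase $M-1$ was completed, so $TH2^M\le K$. Hence
$$\mathbb E\,\mathrm{Reg}(K)\le2\sqrt{THK}+1128\,TH^{7/2}\sqrt d\sum_{m<M}2^{m/2}+8H\log_2K=O\big(H^3\sqrt{dTK}\big).$$

### B.5 Large action sets

The argument above competes with the best policy in $\Pi_1$, and it uses $A$ only as a bound on $|\mathcal A_1(\tau)|$.

For each $\tau$, consider the norm whose unit ball is the convex hull of the vectors $\pm\phi(\tau,a)$, defined on their span. Let $\mathcal A_1(\tau)$ be a greedily chosen maximal $\eta$-separated set of actions in this norm, with $\eta=1/(HK)$. A volume comparison gives $|\mathcal A_1(\tau)|\le(1+2HK)^d$.

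For belief features, each $\omega_h^\top\phi(\tau,a)$ is a probability density. So every $v$ in the unit ball satisfies $\|\omega_h^\top v\|_1\le1$. The optimal action value is
$$Q^*(\tau,a)=\sup_{\pi'}\int V^{\pi'}(s)\,\omega_h(s)^\top\phi(\tau,a)\,ds,$$
where $\pi'$ ranges over continuation policies and $V^{\pi'}(s)\in[0,1]$ is the value of $\pi'$ from latent state $s$.

Thus $Q^*(\tau,\cdot)$ is 1-Lipschitz in this norm. Restricting to $\mathcal A_1$ loses at most $H\eta=1/K$ per episode, which completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

Let $k=\min\{\lfloor\log_2A\rfloor,d-1\}$ and $n=\lfloor(d-1)/k\rfloor$, so that $nk\ge d/4$. Label the actions by vectors in $\{\pm1\}^k$, repeating labels if necessary. Put $\Delta=k\sqrt{n/(50K)}\le1/4$.

The first state is an observed uniform index $j\le n$. The second state is an observed reward bit with mean
$$\frac12+\frac\Delta k\langle a,\theta_j\rangle,\qquad\theta\in\{\pm1\}^{n\times k}.$$
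The features $(1,e_j\otimes a)$ have dimension at most $d$ and do not depend on $\theta$.

A policy $\pi$ has suboptimality $\frac{2\Delta}{nk}\sum_{j,i}\Pr_\pi(a_i\ne\theta_{ji}\mid j)$. Flipping one coordinate of $\theta$ changes the law of the interaction by KL divergence at most
$$\frac Kn\cdot\frac{16}3\Big(\frac{2\Delta}k\Big)^2<\frac12.$$
By Pinsker's inequality, for uniform $\theta$, each coordinate is wrong with probability at least $1/4$ in each episode. The expected regret is therefore at least $K\Delta/2\ge\sqrt{dkK/800}$. ∎

## D Proof of Corollary 1

**Accuracy.** Under any policy, the trajectory laws of $\mathbb P$ and $\tilde{\mathbb P}$ are within $H\zeta/2$ in total variation. So the regret of a fixed sequence of policies differs by at most $KH\zeta$ between the two environments. The laws of the whole interaction are within $KH\zeta/2$, and regret lies in $[0,K]$. Applying Theorem 1 to $\tilde{\mathbb P}$ gives the first claim.

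**Running time.** By induction over phases, rounds and steps, every function in Algorithm 1 depends on the history only through $z_h$ or $(z_h,a_h)$. To act at $z_h$, evaluate the recursions with memoization.

Every observation in a window that arises comes either from $z_h$ or from the at most $K$ stored observations for its step. So at most $H((K+1)A)^L$ window–action pairs arise, and each costs $\mathrm{poly}(K,d,A)$ operations. ∎

## E Proof of Theorem 3

### E.1 Construction

Take positive integers $k,n,B$ with $q=A^n\ge\max\{128,32k\}$, and take $\gamma\in[0,1/2]$. Let $\mathcal C$ be the set of polynomials of degree less than $k$ over $\mathbb F_q$. It is a vector space of dimension $\ell=kn$ over the action set $\mathbb F_A$. Fix a basis $e_1,\dots,e_\ell$.

**Transitions.** A state is $(j,c,y,f)\in\mathbb F_q^3\times\{0,1\}$, and initially $f=1$. An episode has $B$ blocks of $2\ell$ steps and one final step, so $H=2\ell B+1$. Each block starts with $c=0$ and fresh independent uniform $j,y$.

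- At step $i\le\ell$ of the block, action $a$ adds $a\,e_i(j)$ to $c$. These actions spell out a polynomial $p\in\mathcal C$ and leave $c=p(j)$.
- At step $\ell+i$, action $a$ subtracts $a\,e_i(j)$ from $y$. These actions spell out a polynomial $g'\in\mathcal C$.

The block is *passed* if it ends with $y=0$, that is, if $g'(j)$ equals the initial $y$. Otherwise $f$ is set to $0$. The final step reveals $f$ and pays reward $f$.

**Emissions.** At each step, independently with probability $\gamma$, the observation includes the whole state. We call this a *leak*. Leaks make the POMDP $\gamma$-observable.

An instance is specified by a secret $p^*\in\mathcal C$ and a key $\kappa$. The key assigns a table $\mathbb F_q^2\to\mathbb F_q$ to each index $u\le M$, where $M=2A^{2\ell}$.

Let $\rho$ be the law of the following random table $v$. Draw $g\in\mathcal C$ uniformly, set $v(j',p^*(j'))=g(j')$ for all $j'\in\mathbb F_q$, and fill the other entries independently and uniformly.

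At step $\ell+1$ of each block, the observation also includes a *message* $(u,v+\kappa(u))$. Here $u$ is uniform, and $v$ is drawn from $\rho$ conditioned on $v(j,c)=y$. Each entry is uniform under $\rho$, so the message has probability
$$\frac qM\,\rho(v)\,\mathbf 1\{v(j,c)=y\}.\tag{10}$$

The optimal value is $1$: in each block, enter $p^*$, decode $v$, read off $g$, and enter $g$.

### E.2 What the learner sees

Draw $p^*$ and $\kappa$ uniformly, and suppose $KB\le A^\ell/10$.

In (10), only the indicator depends on the state. Before the message, the belief is supported on states with $c=p(j)$. The Bayes update therefore uses the table only through the word
$$w(j')=v(j',p(j')),\qquad j'\in\mathbb F_q.$$
All beliefs are thus fixed functions of the actions, leaks, words and final bit. In particular, the filter can be defined from $\kappa$ alone, so the representation itself says nothing about $p^*$.

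We change the experiment twice.

**First,** use a fresh uniform table in place of $\kappa(u)$ in every message, while still computing beliefs from $w$. The messages become independent noise. The two experiments can be coupled to agree unless an index $u$ repeats, which has probability at most $(KB)^2/M\le1/200$.

**Second,** draw each $w$ uniformly among the words with $w(j)=y$, whatever $p$ is. Call the result the *null experiment*.

If $p\ne p^*$, the second change does not alter the law of $w$. Indeed, $p$ and $p^*$ agree at fewer than $k$ points, and the values of $g$ at any $k$ distinct points are independent and uniform. So $w$ is uniform under $\rho$, and the conditioning is exactly $w(j)=y$.

These experiments can therefore be coupled, latent states included, until the learner first enters $p^*$. The null experiment is independent of $p^*$, so this happens with probability at most $KB/A^\ell\le1/10$.

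### E.3 Reward in the null experiment

Condition on everything before a block. With probability $(1-\gamma)^{2\ell}$ the block has no leak. In that case $w$ is uniform, and $j$ is uniform and independent of $(w,g')$. The block is passed only if $g'(j)=w(j)$.

Let $t=\lceil q/8\rceil$, so that $t\ge16$ and $k\le t/4$. The probability that some member of $\mathcal C$ agrees with $w$ in at least $t$ places is at most
$$q^k\binom qt q^{-t}\le q^{t/4}(e/t)^t\le\big(8e\,q^{-3/4}\big)^t\le0.6^{16}<0.001.$$
A block without a leak is thus passed with probability less than $1/8+0.001<1/7$. The expected reward of an episode is at most
$$\Big(1-\tfrac67(1-\gamma)^{2\ell}\Big)^B.\tag{11}$$

Whenever (11) is at most $1/7$, the expected reward per episode in the real experiment is at most $1/7+1/10+1/200<1/4$. Some instance then has expected regret at least $3K/4$.

### E.4 Choice of parameters

**Part 1.** Take $\gamma=0$ and $B=1$, so that (11) equals $1/7$. For any $k$, let $q$ be the least power of $A$ that is at least $\max\{128,32k\}$. Then $\ell=(H-1)/2$, and there are $2q^3=O(A^3H^3)$ states.

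**Part 2.** Take $q=A$, $k=\ell=\lfloor\gamma^{-1}\log_2A\rfloor$ and $B=3A^4$. The hypothesis on $A$ gives $q\ge\max\{128,32k\}$ and $H\le A^5$.

Since $1-\gamma\ge4^{-\gamma}$ on $[0,1/2]$, we have $(1-\gamma)^{2\ell}\ge A^{-4}$. So (11) is at most $e^{-18/7}<1/7$. Finally, $K\le A^{\gamma^{-1}\log_2A-6}$ implies $KB\le3A^{\ell-1}\le A^\ell/10$. ∎
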